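# Impartial third-order norms approximate every stable level of ingroup favoritism under indirect reciprocity based on group reputation

Claude

*Autonomous unpublished manuscript*

## Abstract

People often know the personal reputations of their own group's members but only a collective reputation for each other group. Masuda modeled this situation with infinite groups, two reputations, and deterministic second-order norms. In that model, ingroup favoritism requires a double standard and never coexists with full cooperation under one norm. I determine how far these conclusions extend to stochastic third-order norms with any finite number of reputations. Call a norm impartial if one rule governs all assessments. Impartial second-order norms produce no bias in any stable equilibrium. Impartial third-order norms with two reputations approximate every stable level of ingroup favoritism and never favor outgroups. With three reputations, they approximate every stable pair of ingroup and outgroup cooperation rates. I also find exactly which limiting outcomes survive when the advantage of arbitrary mutant groups must vanish. Under this requirement and Masuda's benefit-to-cost condition, three reputations are necessary and sufficient for an impartial norm to make ingroup favoritism and nearly full cooperation bistable. Finally, if outsiders also judge interactions inside groups, the bias under an impartial norm is at most a constant times the advantage of the best mutant group.

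## 1 Introduction

Under indirect reciprocity, people help strangers because doing so protects a reputation that attracts help from others (Ohtsuki and Iwasa, 2004). In a society divided into groups, outsiders often cannot identify an offender. Cooperation across groups may then depend on each group policing its own members (Fearon and Laitin, 1996).

Masuda (2012) modeled such a society by giving players personal reputations inside their group and a shared reputation outside it. An exhaustive search over deterministic second-order norms with two reputations found full cooperation, partial ingroup favoritism, and perfect ingroup favoritism. All require $br>c$, where $b$ and $c$ are the benefit and cost of help and $r$ is the frequency of ingroup interactions.

The search led to two conclusions about reducing ingroup bias. First, favoritism disappears if observers must use the same rule for all assessments. Second, no norm supports both favoritism and full cooperation. Are these properties of group reputation itself, or only of the norms that were enumerated?

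Favoritism without a double standard is known in models where observers disagree. It occurs when each group keeps its own opinions (Nakamura and Masuda, 2012; Kessinger et al., 2023), when opinions are private (Oishi et al., 2013), and when players generalize from personal experience (Montrey and Shultz, 2019). Other studies ask how stereotypes affect the level and stability of cooperation (Kawakatsu et al., 2024; Wei et al., 2026). For populations without groups, Murase and Hilbe (2023) characterized the stochastic third-order norms with two reputations that stabilize full cooperation. To my knowledge, the range of outcomes that one shared rule can support in Masuda's model has not been determined.

I determine this range by proving bounds for whole classes of norms and constructing norms that approach them. The first conclusion extends to all second-order norms. For third-order norms with three reputations it fails completely, because banning double standards removes no limiting outcome. The second conclusion also fails with three reputations.

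## 2 Methods

### 2.1 Model

#### 2.1.1 Population structure and the donation game

There are infinitely many groups, each of infinite size. A donor either helps a recipient ($a=1$) or refuses ($a=0$). Help costs $c>0$ and yields $b>c$. The two players belong to the same group with probability $r\in(0,1)$. I fix $b$, $c$, and $r$ and exclude the boundary case $br=c$.

#### 2.1.2 Social norms and action rules

Players and groups carry reputations from a set of $K$ values. A subnorm gives the probability $s(k\mid i,j,a)$ that reputation $i$ becomes $k$ after action $a$ toward a recipient with reputation $j$. Because assessment is subject to error, all these probabilities are positive. Subnorms are third order in general, and second order if they do not depend on $i$.

Following Masuda (2012), a norm has three subnorms. The donor's personal reputation is updated by $s_{\rm ii}$ after an ingroup interaction and by $s_{\rm io}$ after an outgroup interaction. After an outgroup interaction, outsiders also update the reputation of the donor's group by $s_{\rm oo}$. Across groups, only group reputations are used. Thus $j$ is a group reputation in $s_{\rm io}$, and both $i$ and $j$ are group reputations in $s_{\rm oo}$. A norm is **impartial** if $s_{\rm ii}=s_{\rm io}=s_{\rm oo}$.

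A donor with personal reputation $i$ takes action $\sigma^{\rm in}(i,j)$ toward an ingroup recipient and $\sigma^{\rm out}(i,j)$ toward an outgroup recipient.

#### 2.1.3 Reputation updates

Let $p$ and $q$ be the distributions of personal and group reputations. They obey

$$\dot p_k=\sum_{i,j}p_i\left[rp_j\,s_{\rm ii}(k\mid i,j,\sigma^{\rm in}(i,j))+(1-r)q_j\,s_{\rm io}(k\mid i,j,\sigma^{\rm out}(i,j))\right]-p_k,\tag{1}$$

$$\tau\dot q_k=\sum_{i,j,l}q_iq_jp_l\,s_{\rm oo}(k\mid i,j,\sigma^{\rm out}(l,j))-q_k,\tag{2}$$

where $\tau>0$ is any fixed ratio of time scales. In Eq. (2), $l$ is the personal reputation of the member who acts. For Masuda's norms and action rules, the fixed-point equations reduce to those of the original model.

An **equilibrium** is an action–norm pair together with a fixed point. Its **outcome** is the pair of ingroup and outgroup cooperation rates

$$x=\sum_{i,j}p_ip_j\sigma^{\rm in}(i,j),\qquad y=\sum_{i,j}p_iq_j\sigma^{\rm out}(i,j).$$

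Residents earn $\pi=(b-c)[rx+(1-r)y]$. Full cooperation is $(1,1)$, and perfect ingroup favoritism is $(1,0)$.

#### 2.1.4 Mutant types

A single mutant uses a different action rule and does not affect $p$, $q$, or its group's reputation. An equilibrium is **stable** if every single mutant earns strictly less than $\pi$.

A mutant group may assign personal reputations as it likes. It may help with any probabilities that depend on its own group reputation, the type of interaction, and the recipient's reputation. It need not be internally stable, so this class contains the mutant groups of both of Masuda's scenarios.

Let $\Gamma$ be the largest payoff advantage of a mutant group. If such a group helps outsiders at rate $y'$ and is helped by them at rate $y''$, then

$$\Gamma=r(b-c)(1-x)+(1-r)\left[\max\,(by''-cy')-(b-c)y\right].\tag{3}$$

Both terms are nonnegative, because a mutant group can copy the residents. A stable equilibrium has $x<1$, since unconditional ingroup help invites defection. Hence $\Gamma>0$, and the most one can ask is that $\Gamma$ be arbitrarily small.

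An outcome is **attainable** in a class of norms if it is a limit of outcomes of stable equilibria with norms in that class. It is **robustly attainable** if, in addition, $\Gamma\to0$ along the sequence.

### 2.2 Analysis methods

#### 2.2.1 Stability against invasion by single mutants

Let $h_i=\sum_lp_l\sigma^{\rm in}(l,i)$ be the probability that an ingroup donor helps a player with reputation $i$. A player cannot influence the benefit $b(1-r)y$ received from outsiders. The rest of the payoff at reputation $i$ is

$$u_i=brh_i-c\sum_j\left[rp_j\sigma^{\rm in}(i,j)+(1-r)q_j\sigma^{\rm out}(i,j)\right],$$

and its mean is

$$g=r(b-c)x-(1-r)cy.\tag{4}$$

Let $M$ be the transition matrix of a resident's personal reputation. The values $v_i$ of the reputations are defined, up to a common constant, by

$$g+v_i=u_i+(Mv)_i.\tag{5}$$

Put $W^{\rm in}(i,j,a)=-ca+\sum_ks_{\rm ii}(k\mid i,j,a)v_k$, and define $W^{\rm out}$ in the same way from $s_{\rm io}$. The following test is standard in dynamic programming (Puterman, 1994; see Ohtsuki et al., 2009, for its use with reputations).

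**Lemma 1.** *An equilibrium is stable if and only if, for all $i$ and $j$, the actions $\sigma^{\rm in}(i,j)$ and $\sigma^{\rm out}(i,j)$ uniquely maximize $W^{\rm in}(i,j,\cdot)$ and $W^{\rm out}(i,j,\cdot)$, respectively.*

*Proof.* Mark a mutant's quantities by primes. Since $p'M'=p'$, Eq. (5) gives

$$\pi'-\pi=\sum_{i,j}p_i'\left[rp_jD^{\rm in}_{ij}+(1-r)q_jD^{\rm out}_{ij}\right],\tag{6}$$

where $D_{ij}$ is $W$ at the mutant's action minus $W$ at the resident's action. All weights are positive, which proves sufficiency. Mutants that change one entry prove necessity. ∎

Under an impartial norm, $W^{\rm in}=W^{\rm out}=W$. Stability therefore forces $\sigma^{\rm in}=\sigma^{\rm out}=\sigma$, so the action rule is impartial too. A donor then faces reputations with distribution $m=rp+(1-r)q$, and

$$x=\sum_ip_ih_i,\qquad y=\sum_iq_ih_i.$$

Wherever the assessment does not depend on the action, refusal is strictly optimal. I check only the other entries below.

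#### 2.2.2 Small assessment errors

I describe each constructed norm without errors. The actual norm replaces the assessment by a uniformly random reputation with probability $\epsilon>0$. The next lemma is a standard perturbation argument (compare Smith and Waltman, 1999).

**Lemma 2.** *Let $X^*$ be a fixed point of the error-free dynamics. Suppose that:*

1. *All eigenvalues of the Jacobian at $X^*$ have negative real parts.*
2. *For each neighborhood of $X^*$ and all sufficiently small $\epsilon>0$, every solution eventually stays in that neighborhood.*
3. *At $X^*$, the matrix $M$ has one closed class and the strict inequalities of Lemma 1 hold.*

*Then, for small $\epsilon>0$, one fixed point attracts all solutions. It is a stable equilibrium and tends to $X^*$ as $\epsilon\to0$.*

*Proof.* By condition 1, the flow contracts in a suitable Euclidean norm on a fixed ball around $X^*$ for all small $\epsilon$. A fixed point exists by Brouwer's theorem. By condition 2, it lies in the ball, tends to $X^*$, and attracts every solution. By condition 3, Eq. (5) with one value fixed at zero is a nonsingular linear system for $(g,v)$. Its solution is continuous, so the strict inequalities persist. ∎

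## 3 Results

### 3.1 Attainable outcomes

Define

$$R=\frac{r(b-c)}{(1-r)c},\qquad \mathcal P=\{(x,y)\in[0,1]^2:\ y\le Rx\}.$$

Masuda's condition $br>c$ is equivalent to $R>1$.

**Theorem 1.** *In the model of Sec. 2.1, the attainable and robustly attainable outcomes are exactly those in Table 1. Each can be approached by equilibria that attract all solutions of their reputation dynamics.*

**Table 1.** Outcomes for four classes of stochastic norms.

| Class of norms | Attainable | Robustly attainable |
|---|---|---|
| All norms, any $K$ | $\mathcal P$ | $\mathcal P\cap\{x=1\}$ |
| Impartial, second order, any $K$ | $\mathcal P\cap\{y=x\}$ | $(1,1)$ if $br>c$; otherwise none |
| Impartial, third order, $K=2$ | $\mathcal P\cap\{y\le x\}$ | $(1,0)$, and also $(1,1)$ if $br>c$ |
| Impartial, third order, $K=3$ | $\mathcal P$ | $\mathcal P\cap\{x=1\}$ |

The upper bounds in the first row are immediate. A mutant who never helps earns at least $b(1-r)y$. Stability thus requires $g\ge0$, which is $y\le Rx$ by Eq. (4). Equation (3) shows that $\Gamma\to0$ forces $x\to1$. Sections 3.2–3.4 and Appendix A prove the rest.

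### 3.2 Impartial second-order norms

For a second-order norm, $W(i,j,a)$ does not depend on $i$. By Lemma 1, neither does $\sigma$. With $T_{jk}=s(k\mid j,\sigma(j))$, the fixed-point equations become $q=qT$ and $p=mT$. Hence $p-q=r(p-q)T$. A stochastic matrix does not increase the $\ell^1$ norm, so $p=q$ and $x=y$.

If $br<c$, only $(0,0)$ remains, and any norm that ignores actions attains it.

If $br>c$, take reputations G and B, a target $z\in(0,1)$, and a small $\kappa>0$. Assign G with probability $1-\kappa(1-z)$ after help to G, with probability $0$ after refusal to G, and with probability $\kappa z$ after meeting B. Let donors help only G. Then

$$\tau\dot q_{\rm G}=\kappa(z-q_{\rm G}),\qquad \dot p_{\rm G}=(1-\kappa)m_{\rm G}+\kappa z-p_{\rm G}.$$

This linear system converges to $p_{\rm G}=q_{\rm G}=z$. Also $v_{\rm G}-v_{\rm B}=br$, so Lemma 2 applies once $br(1-\kappa)>c$.

A mutant group gains $b[1-\kappa(1-z)]>c$ from each act of help to G and nothing from helping B. The residents' conduct toward outsiders is therefore optimal for a group, and $\Gamma\to r(b-c)(1-z)$. Letting $z\to1$ completes the second row.

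### 3.3 Impartial norms with two reputations

Name the reputations so that $\Delta=v_{\rm G}-v_{\rm B}\ge0$. Whenever $K=2$, I write $p,q,m$ for $p_{\rm G},q_{\rm G},m_{\rm G}$. Let $E$ and $F$ be a resident's probabilities of rising from B and falling from G. Equation (5) gives

$$\Delta=\frac{u_{\rm G}-u_{\rm B}}{E+F}.\tag{7}$$

#### 3.3.1 The direction of the bias

**Proposition 1.** *In every stable equilibrium of an impartial norm with $K=2$, we have $y\le x$. Equality holds if and only if the action rule ignores the donor's own reputation.*

*Proof.* If $\Delta=0$, nobody helps and the claim is trivial. Suppose $\Delta>0$. Then $W({\rm B},j,0)>v_{\rm B}$ and $W({\rm G},j,a)<v_{\rm G}$. Equation (5) and Lemma 1 give

$$brh_{\rm B}<g<brh_{\rm G}.\tag{8}$$

Since $x-y=(p-q)(h_{\rm G}-h_{\rm B})$, it suffices to compare $p$ and $q$.

Let $i,j,l$ be independent and equal to G with probabilities $\xi,\theta,p$, respectively. Define

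$$\Phi(\xi,\theta)=\mathbb E\,s({\rm G}\mid i,j,\sigma(l,j))-\xi.$$

This function is strictly decreasing in $\xi$ and affine in $\theta$, and $\Phi(q,q)=0$ by Eq. (2). The polynomial $\Phi(\xi,\xi)$ has degree at most two, is positive at $0$, and is negative at $1$. Thus $q$ is its only zero in $[0,1]$. Both $\Phi(p,p)$ and $\Phi(p,q)$ therefore have the sign of $q-p$, and so does their weighted average $\Phi(p,m)$.

Now average the inequality $W(i,j,\sigma(l,j))\le W(i,j,\sigma(i,j))$ with $\xi=p$ and $\theta=m$. The cost terms cancel because $i$ and $l$ have the same distribution. By Eq. (1), what remains is $\Delta\Phi(p,m)\le0$. By Lemma 1, equality holds exactly when $\sigma(l,j)=\sigma(i,j)$ for all $i,j,l$. ∎

#### 3.3.2 Every level of ingroup favoritism

Fix $0<z<w<1$ with $z<Rw$, and put

$$U=r(b-c)w-(1-r)cz>0.\tag{9}$$

**Norm 1.** G becomes B with probability $\kappa(1-w)$, increased by $\kappa\mu$ after refusal to G. B becomes G with probability $\kappa w$, increased by $\kappa\rho$ after help to G. Here $\kappa>0$ is small enough for these to be probabilities.

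Let G donors help G recipients, with no other help. Then

$$\dot p=\kappa(w-p),\qquad \tau\dot q=\kappa\left\{w-q+q\left[\rho p(1-q)-\mu(1-p)q\right]\right\}.$$

At $(p,q)=(w,z)$ and $\rho=\mu=c/U$, the braces equal $(w-z)(1+cz/U)>0$. We can therefore choose $0<\rho<c/U<\mu$ so that they vanish.

For $p=w$, the braces are quadratic in $q$, positive at $0$, and negative at $1$. Thus $z$ is a simple and globally attracting zero, which gives conditions 1 and 2 of Lemma 2. Equation (7) gives $\Delta=U/\kappa$, so condition 3 is $\mu U>c>\rho U$.

The outcome tends to $(w^2,wz)$. Such points are dense in $\mathcal P\cap\{y\le x\}$.

Bias also occurs under deterministic norms. Suppose that a reputation flips after refusal to G and is otherwise unchanged. This is one of the "secondary sixteen" of Murase and Hilbe (2023). With the same action rule, symmetry gives $q=1/2$, while $p\to1$ as $\epsilon\to0$. Equation (7) gives $\Delta\to2br/(1+r)-c$. The equilibrium is therefore stable against single mutants for small $\epsilon$ if $br>c(1+r)$, and its outcome tends to $(1,1/2)$.

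#### 3.3.3 Stability against invasion by group mutants

Consider stable equilibria with $x\to1$. Equations (4) and (8) give $h_{\rm B}<1-c/b$. Since $x=ph_{\rm G}+(1-p)h_{\rm B}$, it follows that

$$p\to1,\qquad \sigma({\rm G,G})=1\ \text{ and }\ \sigma({\rm G,B})=0\ \text{ eventually},\qquad y-q\to0.\tag{10}$$

Suppose that $y\to y_0\in(0,1)$. Take a mutant group that applies $\sigma$ with its group reputation as the first argument. Its probabilities of rising and falling are those of a resident player, with recipients drawn from $q$ instead of $m$. Both $q$ and $m$ stay away from $0$ and $1$. The group's odds of being G are therefore within a constant factor of $p/(1-p)\to\infty$.

Thus $y''\to1$ and $y'\to y_0$, so $\liminf\Gamma\ge(1-r)b(1-y_0)>0$. Only $(1,0)$ and $(1,1)$ can be robustly attainable. Section 3.2 covers $(1,1)$, and the following norm covers $(1,0)$.

**Norm 2.** Fix $w\in(0,1)$ and a small $\lambda>0$, and put $\delta=\lambda r(1-w)$. G becomes B with certainty after refusal to G, and with probability $\delta$ otherwise. B becomes G with probability $\lambda$ on meeting G, and never otherwise.

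Again, let only G donors help, and only G recipients. Appendix A.1 verifies conditions 1 and 2 at a point with $p=w+O(\lambda)$ and $q=O(\lambda)$. There $\Delta=(brp-cm)/(\lambda m+\delta)$, which diverges as $\lambda\to0$. Hence $(1-\delta)\Delta>c$, which is condition 3.

As $\epsilon\to0$, any mutant group rises with probability $\lambda q$ and falls with probability at least $\delta$. Thus $y''\le\lambda q/\delta=O(\lambda)$. Letting $\epsilon\to0$, $\lambda\to0$, and $w\to1$, in this order, gives $(x,y)\to(1,0)$ and $\Gamma\to0$. This completes the third row.

### 3.4 Impartial norms with three reputations

The reputations are now G, H, and B. I normalize $v_{\rm B}=0$ and write $\bar m=m_{\rm G}+m_{\rm H}$ and $\bar q=q_{\rm G}+q_{\rm H}$. Transitions that are not listed do not occur.

#### 3.4.1 Every attainable outcome

Fix $w,z\in(0,1)$ with $z<Rw$. Take $\alpha>0$ small and $\lambda>0$ much smaller.

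**Norm 3.**

- On meeting G or H, reputation G becomes B with probability $\lambda(1-w)$ after help and with certainty after refusal.
- B becomes H with probability $\alpha z$ in every interaction. It becomes G with probability $\lambda w$ after help to G or H.
- H becomes B with probability $\alpha(1-z)$, increased by $1/2$ on meeting G. It becomes G with probability $\lambda w$ on meeting G or H.

Let G and B donors help G and H recipients, with no other help. Appendix A.2 verifies conditions 1 and 2 at a point with $p_{\rm G}=w$. As $\lambda\to0$ and then $\alpha\to0$, this point satisfies $(p_{\rm H},q_{\rm G},q_{\rm H})\to(0,0,z)$. Therefore

$$x=(1-p_{\rm H})(w+p_{\rm H})\to w,\qquad y=(1-p_{\rm H})\bar q\to z.$$

Equation (5) at G reads

$$g=br(1-p_{\rm H})-c\bar m-\lambda(1-w)\bar m\,v_{\rm G}.$$

In the same limit, $g+c\bar m\to brw$. Hence

$$\lambda wv_{\rm G}\to\frac{brw}{rw+(1-r)z}>c,$$

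where the inequality is equivalent to $z<Rw$.

Helping G or H gains $\lambda wv_{\rm G}-c>0$ for a B donor and $[1-\lambda(1-w)]v_{\rm G}-c>0$ for a G donor. No other assessment depends on the action, and $M$ is irreducible. Condition 3 holds, so all of $\mathcal P$ is attainable.

#### 3.4.2 Every robustly attainable outcome

Fix $0<z<w<1$ with $z<Rw$, fix $0<\alpha<c/b$, and take $\lambda>0$ small. Put

$$\delta=\lambda r(1-w),\qquad \omega=\alpha\frac{w-z}{1-z}\in(0,\alpha).$$

**Norm 4** is given in Table 2.

**Table 2.** Transitions under Norm 4, with probabilities in parentheses.

| Current reputation | Recipient G | Recipient H | Recipient B |
|---|---|---|---|
| G | help: B ($\delta$); refusal: B ($1$) | help: B ($\delta$); refusal: B ($1$) | B ($\delta$) |
| H | B ($1$) | refusal: B ($\alpha$) | B ($\omega$) |
| B | G ($\lambda$) | help: H ($\alpha$) | no change |

Under action rule $\sigma_1$, G donors help G and H recipients, and there is no other help. Appendix A.3 verifies conditions 1 and 2 at

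$$(p_{\rm G},p_{\rm H})=(w,0),\qquad(q_{\rm G},q_{\rm H})=(0,z).$$

Here $(x,y)=(w^2,wz)$ and $g=wU$, with $U$ as in Eq. (9). Every reputation leads to B, so $M$ has one closed class. Equation (5) gives

$$v_{\rm G}=\frac U{\lambda r},\qquad v_{\rm H}=\frac{brw-g}{rw+\alpha m_{\rm H}+\omega m_{\rm B}}<b.$$

For small $\lambda$, we have $(1-\delta)v_{\rm G}>c>\alpha v_{\rm H}$. This is condition 3.

Consider any mutant group as $\epsilon\to0$. Its probability of being G vanishes, because entry into G vanishes while exit has probability at least $\delta$. Let $\phi$ be its probability of being H. Let $y'_{\rm H}\le\min(z,y')$ be the rate at which it helps H groups. Balancing the flows into and out of H gives

$$\alpha y'_{\rm H}=[\alpha z+\omega(1-z)]\phi=\alpha w\phi.\tag{11}$$

Thus $y''=w\phi=y'_{\rm H}$ and $by''-cy'\le(b-c)z$. By Eq. (3),

$$\limsup_{\epsilon\to0}\Gamma\le(b-c)\left[r(1-w^2)+(1-r)z(1-w)\right]\le2(b-c)(1-w).$$

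Letting $w\to1$ robustly attains $(1,z)$ for every $0<z<\min(1,R)$. The endpoints follow by taking limits. This completes the proof of Theorem 1. ∎

### 3.5 Bistability of ingroup favoritism and full cooperation

**Theorem 2.** *Let $br>c$ and $0\le y_0<1$. There is a sequence of impartial third-order norms with $K=3$, each having two stable equilibria, whose outcomes tend to $(1,y_0)$ and $(1,1)$ with $\Gamma\to0$ for both. There is no such sequence with $K=2$.*

*Proof.* Use Norm 4 with $w\to1$ and $z\to y_0$. Rule $\sigma_1$ gives the first equilibrium.

Under rule $\sigma_2$, H and B donors help H recipients, and there is no other help. Appendix A.4 verifies conditions 1 and 2 at $p_{\rm H}=q_{\rm H}=1$. The only closed class is $\{{\rm H}\}$, and Eq. (5) gives

$$v_{\rm H}=br/\alpha,\qquad v_{\rm G}=-(br-c).$$

Thus $\alpha v_{\rm H}>c>(1-\delta)v_{\rm G}$, which is condition 3. The balance used for Eq. (11) now gives $y''=y'_{\rm H}\le\min(1,y')$ for every mutant group. Hence $\Gamma\to0$.

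For $K=2$, Theorem 1 excludes $y_0>0$, and Appendix B excludes $y_0=0$. ∎

### 3.6 When outsiders also judge ingroup interactions

Masuda (2012, Appendix A) considered a variant in which outsiders also update a group's reputation after its internal interactions, using the recipient's personal reputation. The two models gave similar results for the norms enumerated there. For third-order norms they differ sharply.

In the variant, Lemma 1 is unchanged. For a stable equilibrium of an impartial norm, $m_j$ replaces $q_j$ in Eq. (2). The quantity $\Gamma$ is still the largest advantage of a mutant group, although Eq. (3) no longer applies.

**Theorem 3.** *In the variant, every stable equilibrium of an impartial norm, with any $K$, satisfies*

$$0\le x-y\le\frac{\Gamma}{(1-r)b}.$$

*Proof.* Consider a player who draws $l$ from $p$ in each round and plays $\sigma(l,j)$. This player's reputation follows the same chain as a resident group's, so it has distribution $q$. The player pays the same expected cost as a resident, so the payoff difference is $br(y-x)$. Equation (6) also holds for randomized actions and shows that this difference is nonpositive.

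Next, consider a group that assigns personal reputations at random from $p$ and applies $\sigma$ with its group reputation as the first argument. Its group reputation follows the chain $M$, so it has distribution $p$. The group cooperates internally at rate $x$, helps outsiders at rate $y$, and is helped by outsiders at rate $x$. Its advantage is $(1-r)b(x-y)$. ∎

## 4 Discussion

### 4.1 Summary of the results

The first and last rows of Table 1 coincide. Every outcome sustained by double standards and any number of reputations can be approximated by an impartial norm with three reputations. This remains true when the advantage of mutant groups must vanish. Two reputations suffice for perfect ingroup favoritism, for every $b>c$ and $0<r<1$.

The table also gives the condition $br>c$ a meaning that does not depend on the norm. Cooperation is possible when $br<c$, but every cooperative stable equilibrium then has $y\le Rx<x$.

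### 4.2 Why one rule produces bias

Players act according to their personal reputations, whereas outsiders judge the act according to the group's reputation. Under Norm 2, a bad player loses nothing by refusing help. The same refusal destroys the reputation of a good group. A small minority of bad members therefore keeps almost all groups bad, although almost all individuals are good. Proposition 1 shows that, with two reputations, some bias arises whenever stable conduct depends on the donor's own standing.

### 4.3 Reduction of ingroup favoritism

Requiring one rule removes the bias if observers also ignore the donor's previous reputation. When $br<c$, however, this removes all cooperation. Theorem 3 suggests a remedy that applies to third-order norms as well: outsiders should judge how a group treats its own members. Any remaining bias can then be exploited by a mutant group.

The analysis has limitations. The norms are constructed, and I have not shown that they evolve. Extreme outcomes use small transition probabilities and still smaller errors. Groups are infinite and share one distribution of personal reputations. Finally, mutant groups are not required to be internally stable. This strengthens the constructions, but the exclusions that use $\Gamma$ might not hold for a narrower class of mutants.

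## Appendix A: Convergence of the reputation dynamics

After a rescaling of time, errors add to the equation for each coordinate $u$ a term between $-O(\epsilon)u$ and $O(\epsilon)$. They also make every coordinate positive.

Write $u\preceq A$ if $\limsup_{t\to\infty}u\le A+o(1)$ as $\epsilon\to0$, uniformly over initial conditions. Define $u\succeq A$ similarly, and write $u\simeq A$ if both hold. For constants $A,B>0$, scalar comparison gives the following, provided that the inequality holds eventually:

- $\dot u\ge u(A-Bu-o(1))$ implies $u\succeq A/B$.
- $\dot u\le u(A-Bu)+o(1)$ implies $u\preceq A/B$.
- $\dot u\le-Au+o(1)$ implies $u\simeq0$.

I also use the corresponding facts for linear inequalities. The equations below omit the error terms. Constants in $O(\lambda)$ may depend on every parameter except $\lambda$ and $\epsilon$.

### A.1 Norm 2

The dynamics are

$$\dot p=\lambda\left[rp(w-p)+(1-r)(1-p)q\right],\qquad \tau\dot q=q\left[\lambda(1-q)-\delta-(1-\delta)(1-p)q\right].$$

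Since $\lambda rp(w-p)\le\dot p\le\lambda(1-p)-\delta p$, we obtain

$$w\preceq p\preceq\bar w:=\frac1{1+r(1-w)}<1.\tag{12}$$

On $[w,\bar w]$, the two brackets vanish, respectively, when $q$ equals

$$Q_1(p)=\frac{rp(p-w)}{(1-r)(1-p)},\qquad Q_2(p)=\frac{\lambda-\delta}{\lambda+(1-\delta)(1-p)}.$$

We have $Q_1(w)=0$ and $Q_1'\ge rw$, while $Q_2$ and $Q_2'$ are positive and $O(\lambda)$. For small $\lambda$, the function $Q_1-Q_2$ is therefore strictly increasing, with a zero $p^*=w+O(\lambda)$.

Let $p_-$ and $p_+$ be the lower and upper limits of $p$ along a solution. Up to $o(1)$, the second equation confines $q$ to $[Q_2(p_-),Q_2(p_+)]$. The first then gives $Q_1(p_+)\le Q_2(p_+)$ and $Q_1(p_-)\ge Q_2(p_-)$, again up to $o(1)$. Hence $p\simeq p^*$ and $q\simeq Q_2(p^*)$. The Jacobian has negative diagonal entries, and its determinant is positive because $Q_1'>Q_2'$.

### A.2 Norm 3

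The dynamics are

$$\begin{aligned}
\dot p_{\rm G}&=\lambda\bar m(w-p_{\rm G}),\\
\dot p_{\rm H}&=\alpha zp_{\rm B}-p_{\rm H}\left[\alpha(1-z)+m_{\rm G}/2+\lambda w\bar m\right],\\
\tau\dot q_{\rm G}&=\bar q\left\{\lambda w\left[q_{\rm H}+(1-p_{\rm H})q_{\rm B}\right]-q_{\rm G}\left[p_{\rm H}+\lambda(1-w)(1-p_{\rm H})\right]\right\},\\
\tau\dot q_{\rm H}&=\alpha zq_{\rm B}-q_{\rm H}\left[\alpha(1-z)+q_{\rm G}/2+\lambda w\bar q\right].
\end{aligned}$$

From $\tau\dot{\bar q}\ge\alpha z(1-\bar q)-\bar q$, we get $\bar q\succeq\alpha z/2$. Since $\bar m\ge(1-r)\bar q$, the first equation gives $p_{\rm G}\simeq w$. The second gives $p_{\rm H}\succeq\alpha z(1-w)/2$, and the third then gives $q_{\rm G}\preceq O(\lambda)$.

By the second and fourth equations, $Y=(q_{\rm G},q_{\rm H},p_{\rm H})$ ends within $O(\lambda)+o(1)$ of $(0,z,\eta)$, where

$$\eta=\frac{\alpha z(1-w)}{\alpha+rw/2}.$$

At this point, with $\lambda=0$ and $p_{\rm G}=w$, the Jacobian for $Y$ is triangular. Its diagonal entries are $-z\eta/\tau$, $-\alpha/\tau$, and $-\alpha-rw/2$. For small $\lambda$, the error-free equations for $Y$ with $p_{\rm G}=w$ therefore contract on a fixed ball and have a zero $Y^*=(0,z,\eta)+O(\lambda)$.

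The actual equations eventually differ from these by $o(1)$, so $Y\simeq Y^*$. The full Jacobian is block triangular, with the additional eigenvalue $-\lambda\bar m<0$.

### A.3 Norm 4 with rule $\sigma_1$

Using $\alpha w-\omega=(\alpha-\omega)z$, the dynamics are

$$\begin{aligned}
\dot p_{\rm G}&=\lambda p_{\rm B}m_{\rm G}-\delta p_{\rm G},\\
\dot p_{\rm H}&=-p_{\rm H}(m_{\rm G}+\alpha m_{\rm H}+\omega m_{\rm B}),\\
\tau\dot q_{\rm G}&=q_{\rm G}\left[\lambda q_{\rm B}-\delta-(1-\delta)(1-p_{\rm G})\bar q\right],\\
\tau\dot q_{\rm H}&=q_{\rm H}\left[(\alpha-\omega)(z-q_{\rm H})+\alpha(p_{\rm G}-w)-(1+\alpha p_{\rm G}-\omega)q_{\rm G}\right].
\end{aligned}$$

First, $\dot p_{\rm H}\le-\omega p_{\rm H}$ gives $p_{\rm H}\simeq0$. As in Eq. (12), we then have $w\preceq p_{\rm G}\preceq\bar w$. The third equation gives $q_{\rm G}\preceq O(\lambda)$, and the fourth gives $q_{\rm H}\succeq z-O(\lambda)$.

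For small $\lambda$, the bracket in the third equation is now negative and bounded away from zero. Hence $q_{\rm G}\simeq0$. The first equation gives $p_{\rm G}\simeq w$, and the fourth gives $q_{\rm H}\simeq z$. In the order $(p_{\rm H},q_{\rm G},p_{\rm G},q_{\rm H})$, the Jacobian is triangular with negative diagonal entries.

### A.4 Norm 4 with rule $\sigma_2$

The dynamics are

$$\begin{aligned}
\dot p_{\rm G}&=\lambda p_{\rm B}m_{\rm G}-p_{\rm G}(\bar m+\delta m_{\rm B}),\\
\dot p_{\rm H}&=\alpha p_{\rm B}m_{\rm H}-p_{\rm H}(m_{\rm G}+\omega m_{\rm B}),\\
\tau\dot q_{\rm G}&=q_{\rm G}\left[\lambda q_{\rm B}-\delta-(1-\delta)(q_{\rm G}+p_{\rm G}q_{\rm H})\right],\\
\tau\dot q_{\rm H}&=q_{\rm H}\left[(\alpha-\omega)(1-q_{\rm H})-\alpha p_{\rm G}-(1+\alpha(1-p_{\rm G})-\omega)q_{\rm G}\right].
\end{aligned}$$

The third equation gives $q_{\rm G}\preceq\lambda$. Whenever $p_{\rm G}\ge\lambda$, we have $\dot p_{\rm G}\le rp_{\rm G}(\lambda-p_{\rm G})$, so $p_{\rm G}\preceq\lambda$. The fourth equation then gives $q_{\rm H}\succeq1-O(\lambda)$.

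Consequently $\lambda q_{\rm B}\preceq O(\lambda^2)<\delta$, and $q_{\rm G}\simeq0$. The bound $\dot p_{\rm G}\le\lambda q_{\rm G}+p_{\rm G}[\lambda-(1-r)q_{\rm H}]$ gives $p_{\rm G}\simeq0$, and hence $q_{\rm H}\simeq1$. Finally,

$$\dot p_{\rm H}=(1-p_{\rm H})\left[\alpha(1-r)+(\alpha-\omega)rp_{\rm H}\right]+o(1)$$

gives $p_{\rm H}\simeq1$. In the order $(q_{\rm G},p_{\rm G},q_{\rm H},p_{\rm H})$, the Jacobian is triangular. Its diagonal entries are $-\delta/\tau$, $-1$, $-(\alpha-\omega)/\tau$, and $-(\alpha-r\omega)$.

## Appendix B: Two reputations do not suffice in Theorem 2

Suppose that each norm in a sequence of impartial norms with $K=2$ has two stable equilibria. The first has $(x,y)\to(1,0)$ and $\Gamma\to0$. The second, marked by tildes, has $(\tilde x,\tilde y)\to(1,1)$.

Name the reputations so that $\Delta>0$. Pass to a subsequence on which both action rules and the sign of $\tilde\Delta$ are constant. By Eq. (10), $\eta:=1-p\to0$, $q\to0$, and $m\to r$. In this appendix, write

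$$\alpha=s({\rm B}\mid{\rm G,G},1),\qquad\mu=s({\rm B}\mid{\rm G,G},0),\qquad\delta=s({\rm B}\mid{\rm G,B},0),$$

$$\rho=s({\rm G}\mid{\rm B,G},1),\qquad\lambda=s({\rm G}\mid{\rm B,G},0),\qquad\gamma_a=s({\rm G}\mid{\rm B,B},a).$$

Then $F\asymp\alpha+\delta$ and $F=o(E)$, where $\asymp$ means equality up to constant factors.

**Step 1: constraints from group mutants.** Consider groups that help exactly the G recipients while they are G. While they are B, they take the action toward G that is most likely to restore their reputation, and a fixed action $a$ toward B. Let $\phi$ be such a group's probability of being G, so that $y''=\phi+o(1)$.

For $a=1$, the condition $\Gamma\to0$ gives $b\phi\le c(1-\phi)+o(1)$. For $a=0$, it gives $\phi\to0$. The odds $\phi/(1-\phi)$ equal the ratio of the probabilities of rising and falling. Therefore

$$\gamma_1=O(q\alpha+\delta),\qquad q\max(\rho,\lambda)+\gamma_0=o(q\alpha+\delta).$$

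Both $\gamma_a$ are thus $o(E)$, so $E=O(\max(\rho,\lambda))$ and $\alpha=o(\max(\rho,\lambda))$. The second estimate now gives $q\alpha=o(\delta)$, and hence

$$\gamma_0=o(\delta).\tag{13}$$

**Step 2: the first equilibrium.** Equation (7) gives $\Delta=O(1/E)$. Thus $\Delta\gamma_1\to0$ and $\sigma({\rm B,B})=0$. Since $x>y$, Proposition 1 forces $\sigma({\rm B,G})=0$. It follows that $E\sim r\lambda$ and $\Delta\lambda\to b-c$. Stability at (G, G) requires $\Delta\mu>c$, so

$$\lambda=O(\mu),\qquad\alpha+\delta\asymp\eta\lambda=O(\eta\mu).\tag{14}$$

The flow of groups into G is at least $q(1-q)p\rho$. The flow out is at most $q[q(\alpha+\eta\mu)+\delta]$. With Eq. (14), this yields

$$\rho\le\delta+o(\eta\mu).\tag{15}$$

**Step 3: the second equilibrium uses the same action rule.** Because there is cooperation, $\tilde\Delta\ne0$. Suppose that $\tilde\Delta<0$. Equation (10), with the reputations exchanged, gives $\tilde m\to0$ and $\tilde\sigma({\rm B,B})=1$. The latter requires $|\tilde\Delta|\gamma_0>c$. Comparing with refusal in Eq. (5) at G gives

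$$\tilde g\ge|\tilde\Delta|(1-\tilde m)\delta>c(1-\tilde m)\delta/\gamma_0.$$

This diverges by Eq. (13), whereas $\tilde g$ is bounded.

Hence $\tilde\Delta>0$ and $\tilde p,\tilde q\to1$. Comparing with refusal at B gives $\tilde\Delta\tilde m\lambda\le\tilde g\to br-c<b-c$. Thus $\tilde\Delta<\Delta$ eventually. By Lemma 1, $\tilde\sigma$ helps only where $\sigma$ does, so $\tilde\sigma=\sigma$.

**Step 4: the contradiction.** Put $\tilde\eta=1-\tilde p$ and $\zeta=1-\tilde q$. The balance of personal reputations is

$$\tilde\eta\left[\tilde m\lambda+(1-\tilde m)\gamma_0\right]=\tilde p\left[\tilde m\alpha+(1-\tilde m)\delta\right].$$

Since $1-\tilde m\ge(1-r)\zeta$, Eqs. (13) and (14) give $\tilde\eta\ge C\zeta\eta$ for some constant $C>0$.

The flow of groups out of G is at least $\tilde q(\tilde q\tilde\eta\mu+\zeta\delta)$. The flow in is at most $\zeta(\rho+\tilde\eta\lambda+\gamma_0)$. Divide by $\zeta$ and use $\zeta\to0$ with Eqs. (13) and (14):

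$$\rho\ge(1-o(1))\left(\delta+\tilde\eta\mu/\zeta\right)\ge\delta+(C-o(1))\eta\mu.$$

This contradicts Eq. (15). ∎
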